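# Convolutional neural networks with large centred filters stay Gaussian on textures up to nearly quadratic depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random fully connected ReLU network stops being Gaussian once its depth is comparable with its width. We show that correlations inside convolution filters can postpone this to nearly the square of the number of channels, and no further. We consider bias-free networks with Gaussian weights, circular padding, a nonlinear positively homogeneous activation, $L$ layers, $C$ channels and $n$ pixels. For every input and every filter covariance on a fixed patch, the total variation distance from an output neuron to the nearest centred Gaussian is at least a constant times $\min\{1,\,1/C+L/(Cn)+L/C^2\}$. For filters conditioned to have zero sum, we prove a matching upper bound up to a power of $\log(Cn)$. The upper bound requires at least two spatial dimensions, a sufficiently large fixed patch and a texture input, such as white noise. It contains one additional term, which measures how far the input is from an ideal texture.

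**Key Words:** Random convolutional neural network, correlated weights, Gaussian approximation, depth-to-width ratio, total variation distance.

## Introduction

A randomly initialised neural network approaches a Gaussian process as its layers become wide (Neal, 1996). In a convolutional neural network (CNN), the role of the width is played by the number of channels $C$ (Novak et al., 2019). Garriga-Alonso and van der Wilk (2021) showed that such a limit, the neural network Gaussian process (NNGP), also exists when the weights inside each filter are correlated.

At fixed depth, the speed of convergence is well studied. Basteri and Trevisan (2024), Trevisan (2023) and Favaro et al. (2025) treat fully connected networks, and Agazzi, Mosig García, and Trevisan (2026) treat tensor programs. To learn how the architecture affects the convergence, Alesma (2026) proved a Wasserstein bound of order $C^{-1/2}$ for CNNs with correlated weights. For ReLU at the usual scaling, that bound grows exponentially with the depth $L$. It also suggests that strong correlations call for more channels.

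For independent weights, the known obstacle at large depth is the ratio of depth to width. When this ratio is of order one, a fully connected ReLU network acquires a log-normal factor and is no longer Gaussian (Hanin and Nica, 2020; Hanin, 2022). Hanin and Rolnick (2018) accordingly recommend a width that grows linearly with the depth, for convolutional as well as fully connected networks. We ask whether the filter covariance can change this rule, and by how much.

We answer this up to logarithmic factors for bias-free networks with circular padding, a fixed patch and a nonlinear positively homogeneous activation. Write $|\Lambda|$ for the number of pixels.

* For every filter covariance and every input, a Gaussian limit requires $L\ll\min\{C^2,C|\Lambda|\}$ (Proposition 1.1).
* Centred filters, whose weights sum to zero, reach this limit up to a power of $\log(C|\Lambda|)$ (Theorem 2.1). Here we assume at least two spatial dimensions, a sufficiently large patch and an input close to a stationary texture. Throughout this range of depths, the network follows the NNGP of that texture after a deterministic rescaling.

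To our knowledge, this is the first Gaussian approximation at depths far beyond the number of channels for a ReLU network with Gaussian weights, a fixed patch, and no biases, normalisation or skip connections.

Zero-sum filters were suggested by Nachum et al. (2022) as a way to stop different inputs from collapsing together. Brock, De, and Smith (2021) centre the weights to remove the mean shift caused by ReLU, and Singh and Sreejith (2021) found a chaotic phase for anticorrelated weights at infinite width. Xiao et al. (2018) studied the infinite-channel kernel recursion by Fourier analysis, and Aitchison (2020) computed finite-width kernel fluctuations in linear CNNs.

The mechanism behind our result is the following. Centred filters keep distant pixels almost uncorrelated, so the fluctuations of the local variance are averaged out by diffusion across the image. The difficulty is that the recursion has nonlinear terms of size $1/C$ in each of almost $C^2$ layers. We show that they add up to a deterministic drift and a small error. For this we borrow the splitting into a linear process and a remainder from Da Prato and Debussche (2003), and the summation of weakly dependent terms from the theory of mixingales (McLeish, 1975).

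Section 1 sets up the model and proves the lower bound. Section 2 proves the main theorem.

## 1 Notation and preliminaries

### 1.1 Kernels and norms

The set of pixels is the torus $\Lambda=(\mathbb Z/F\mathbb Z)^D$ with $D\ge2$. A *kernel* is an element of $\mathbb R^{\Lambda\times\Lambda}$. A *correlation kernel* is a symmetric positive semidefinite kernel with unit diagonal. Products and functions of kernels are taken entrywise, and $\operatorname{off}V$ is $V$ with its diagonal set to zero. A kernel $a$ also acts as the functional $a(V)=\sum_{x,y}a[x,y]V[x,y]$. For $h\in\mathbb R^\Lambda$ we put $h^\oplus[x,y]=(h[x]+h[y])/2$.

We write $\|\cdot\|$ for the maximum norm and its induced operator norm, and $|\cdot|_1$, $|\cdot|_2$ for the $\ell^1$ and $\ell^2$ norms. Translations act on all pixel arguments simultaneously. The operator $\nabla$ collects the $D$ differences between a unit translation and the identity, and $\Pi$ is the average over all translations. Finally, $\langle k\rangle=k+1$.

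A set of $s\le|\Lambda|/2$ pixels has at least $s^{1-1/D}\ge\sqrt s$ boundary edges (Bollobás and Leader, 1991). Integrating this over the level sets of $w\in\mathbb R^\Lambda$ shows that $w$ is within $\ell^2$ distance $|\nabla w|_1$ of its median, and hence of its mean. Therefore

$$|w|_2\le|\nabla w|_1+|\Lambda|^{-1/2}\Big|\sum_xw[x]\Big|.\tag{1}$$

### 1.2 Convolutional neural network

The patch is $\mathcal P=\{-R,\dots,R\}^D$, where $R\ge1$ and $F\ge2R+1$. Let $m=|\mathcal P|$, and let $u$ be the uniform probability on $\mathcal P$.

The activation is $\phi(z)=\alpha z+\beta|z|$ with $\beta\ne0$, which includes ReLU and leaky ReLU. Rescaling $\phi$ only rescales each layer, so we assume $\alpha^2+\beta^2(1-2/\pi)=1$. In particular, $\alpha^2<1$. For standard Gaussians $\xi,\xi'$ with correlation $z$, put $f(z)=\mathbb E[\phi(\xi)\phi(\xi')]$. The formula of Cho and Saul (2009) gives

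$$g(z):=f(z)-f(0)=\alpha^2z+\tfrac{2\beta^2}{\pi}\big(\sqrt{1-z^2}+z\arcsin z-1\big).$$

Thus $g(1)=1$ and $g'(0)=\alpha^2$. By strict convexity, $|g(z)|\le g(|z|)<|z|$ for $0<|z|<1$.

We fix an input $X$. The first layer is a bias-free Gaussian convolution with any patch and any filter covariance. We only use that its $C$ channels are independent centred Gaussian vectors with a common deterministic covariance $\hat K^{(1)}$. For $\ell\ge1$,

$$Z^{(\ell+1)}[i,x]=\sum_{j=1}^C\sum_{p\in\mathcal P}W^{(\ell)}[i,j,p]\,\phi\big(Z^{(\ell)}[j,x+p]\big),\tag{2}$$

where the filters $W^{(\ell)}[i,j,:]$ are independent with law $\mathcal N(0,\Sigma/C)$. Define

$$(TV)[x,y]=\sum_{p,p'\in\mathcal P}\Sigma[p,p']\,V[x+p,y+p'].$$

Given the first $\ell$ layers, (2) is linear in the weights. As in Alesma (2026, Lemma 2.1), the channels of $Z^{(\ell+1)}$ are then independent centred Gaussian vectors with covariance

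$$\hat K^{(\ell+1)}=T\Big(\frac1C\sum_{j=1}^C\phi(Z^{(\ell)}[j,:])\otimes\phi(Z^{(\ell)}[j,:])\Big).\tag{3}$$

### 1.3 Random variables

Put $\varepsilon=C^{-1/2}$ and $\kappa=\log(C|\Lambda|)\ge2$. The positive constants $A$ and $c$, and those implied by $O(\cdot)$, may change from line to line. They depend only on $D$, $\phi$, $R$ and the parameter $\vartheta$ of Definition 1.1.

We write $U\prec b$ if the $L^q$ norm of $\|U\|$ is at most $q^Ab$ for every $q\ge\kappa$, and $O_\prec(b)$ denotes such a variable. This relation respects sums, products and conditional expectations, and it absorbs powers of $\kappa$. It is also preserved by maxima over at most $e^{10\kappa}$ variables, so it can be checked coordinatewise. By Markov's inequality, $U\prec b$ implies $\|U\|\le\kappa^Ab$ outside an event of probability $e^{-10\kappa}$.

For $q\ge2$ and martingale differences $U_j$, we have (Burkholder, 1988)

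$$\Big\|\sum U_j\Big\|_{L^q}\le q\Big(\sum\|U_j\|_{L^q}^2\Big)^{1/2}.\tag{4}$$

For independent centred $U_j$, Rosenthal's inequality gives (Johnson, Schechtman, and Zinn, 1985)

$$\Big\|\sum U_j\Big\|_{L^q}\le Aq\Big[\Big(\sum\mathbb EU_j^2\Big)^{1/2}+\Big(\sum\mathbb E|U_j|^q\Big)^{1/q}\Big].\tag{5}$$

### 1.4 Distance to the Gaussian family

For a real random variable $Z$, let

$$\mathsf d(Z)=\inf_{v>0}d_{\mathrm{TV}}\big(Z,\mathcal N(0,v)\big).$$

**Proposition 1.1.** There is an absolute constant $c>0$ such that, for every filter covariance $\Sigma$, every input and every $L\ge2$,

$$\mathsf d\big(Z^{(L)}[i,x]\big)\ge c\min\Big\{1,\ \frac1{Cm}+\frac L{C|\Lambda|}+\frac L{C^2m}\Big\}.$$

*Proof.* Let $\psi(z)=e^{\mathrm i\log|z|}$ and $\psi(0)=0$. This function is multiplicative and bounded by one. Under every law $\mathcal N(0,v)$ with $v>0$, its mean has modulus $c_0=|\Gamma(\frac{1+\mathrm i}2)|/\sqrt\pi>0$. If $\chi_n$ is the length of a standard Gaussian vector in $\mathbb R^n$, then

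$$|\mathbb E\psi(\chi_n)|^2=\frac{|\Gamma(\frac{n+\mathrm i}2)|^2}{\Gamma(\frac n2)^2}=\prod_{j\ge0}\Big(1+\frac1{(n+2j)^2}\Big)^{-1}\le e^{-1/(4n)}.$$

The neuron $Z=Z^{(L)}[i,x]$ has the law of $\hat K^{(L)}[x,x]^{1/2}$ times an independent standard Gaussian. Suppose that the first factor is positively homogeneous of degree one in each of $k$ independent standard Gaussian vectors in $\mathbb R^n$. Their lengths are independent of their directions, so $|\mathbb E\psi(Z)|\le c_0e^{-k/(8n)}$. It follows that

$$\mathsf d(Z)\ge\tfrac{c_0}2\big(1-e^{-k/(8n)}\big).$$

There are three such representations.

1. Writing $W^{(1)},\dots,W^{(L-2)}$ as linear images of standard Gaussian vectors gives $(k,n)=(L-2,C^2m)$.
2. Generating the layers $1,\dots,L-1$ from the matrix square roots of $\hat K^{(\ell)}$ gives $(k,n)=(L-1,C|\Lambda|)$.
3. Generating only the restriction of $Z^{(L-1)}$ to $x+\mathcal P$ in this way gives $(k,n)=(1,Cm)$.

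The best of the three bounds proves the claim. □

**Lemma 1.1.** Let $Z=\sqrt V\xi$, where $\xi$ is a standard Gaussian independent of $V\ge0$. If $|\log V-v_0|\le\eta$ with probability at least $1-b$ for some constant $v_0$, then $\mathsf d(Z)\le b+A\eta^2$.

*Proof.* Conditioning on this event changes the law by at most $b$. By scaling, the second derivative in $v$ of the density of $\mathcal N(0,e^v)$ has an $L^1$ norm that does not depend on $v$. Expand this density around the conditional mean of $\log V$. The linear term has mean zero, and the remainder has $L^1$ norm $O(\eta^2)$. □

### 1.5 The NNGP with centred filters

From now on the filters are *centred*, that is,

$$\Sigma=\frac1m\mathrm{Id}-\frac1{m^2}\mathbf 1\mathbf 1^{\mathsf T}.\tag{6}$$

This is the covariance of independent weights conditioned to have zero sum. Its rows sum to zero, so $T$ annihilates constant kernels and all kernels $h^\oplus$.

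Some assumption on the input is needed, because a constant image gives $Z^{(2)}=0$.

**Definition 1.1 (Texture).** Let $0\le\vartheta<1$. The input is a *$(\vartheta,\delta)$-texture* if there is a translation-invariant correlation kernel $K^{(1)}$ with

$$\|\operatorname{off}K^{(1)}\|\le\vartheta,\qquad\sum_yK^{(1)}[0,y]^2\le\frac1{1-\vartheta},\qquad\|\hat K^{(1)}-K^{(1)}\|\le\delta.$$

Its NNGP kernels are $K^{(\ell+1)}=T\,\mathbb E[\phi(G)\otimes\phi(G)]$, where $G\sim\mathcal N(0,K^{(\ell)})$.

**Example 1.1.** Let $X$ have $C_0$ channels and independent standard Gaussian entries. Let the first layer have independent weights of variance $1/(C_0m_0)$ on a patch of $m_0$ pixels, where $C_0m_0\ge\kappa$. Then $\mathbb E\hat K^{(1)}=\mathrm{Id}$, and each entry of $\hat K^{(1)}$ is a Gaussian quadratic form with Frobenius norm at most $(C_0m_0)^{-1/2}$ and spectral norm at most $(C_0m_0)^{-1}$. Diagonalising it and applying Bernstein's inequality shows that, with probability at least $1-e^{-\kappa}$, the input is a $(0,\delta)$-texture with $\delta^2=A\kappa/(C_0m_0)$.

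**Lemma 1.2 (Fixed point).** Let $R$ be large enough in terms of $D,\phi,\vartheta$. There are a translation-invariant correlation kernel $\rho_*$ and a number $\lambda$, not depending on the input, such that

$$Tf(\rho_*)=\lambda\rho_*,\qquad\|\rho_*-\mathrm{Id}\|+|\lambda-1|\le\frac Am,\qquad\sum_y|\rho_*[0,y]|\le A.$$

The NNGP kernels of a texture have the form $K^{(t+1)}=k_*\lambda^te^{\bar h_t}\bar\rho_t$, with $k_*>0$, $\bar h_t\in\mathbb R$ and correlation kernels $\bar\rho_t$ satisfying

$$|\bar h_t|+\|\bar\rho_t-\rho_*\|\le Ae^{-ct},\qquad\|\operatorname{off}\bar\rho_t\|\le\tfrac{1+\vartheta}2,\qquad(Tf(\bar\rho_t))[0,0]\ge\tfrac12 .$$

The constants in this lemma and its proof do not depend on $R$.

*Proof.* **Part 1: powers of $T$.** Regard $\Sigma$ as a convolution kernel on $\mathbb Z^{2D}$. Its symbol is $\hat u(\omega+\omega')-\hat u(\omega)\hat u(\omega')$. This is a covariance of two variables of modulus one, so its modulus is at most one. The symbols of $\Sigma^{*k}$ and $(\mathrm{Id}/m)^{*k}$ therefore differ by at most $k|\hat u(\omega)\hat u(\omega')|$.

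By Plancherel's identity, the two kernels differ by at most $k/m$ in $\ell^2$. Both are supported in a set of at most $(k^Dm)^2$ points, whence

$$\|T^k\|\le|\Sigma^{*k}|_1\le1+k^{D+1}.\tag{7}$$

If $V$ is diagonal, then $\|\operatorname{off}TV\|\le\|V\|/m$. Let $T_0=\alpha^2\operatorname{off}T$, acting on kernels with zero diagonal. It follows that $T_0^n=\alpha^{2n}\operatorname{off}T^n+O(1/m)$ for each fixed $n$. Choose $n$ with $\alpha^{2n}(1+n^{D+1})\le1/4$ and group factors in blocks of $n$. This gives $c_1>0$ such that, for large $m$,

$$\|T_k\cdots T_1\|\le Ae^{-ck}\quad\text{whenever }\|T_j-T_0\|\le c_1\text{ for all }j.\tag{8}$$

The same holds on the subspace of translation-invariant kernels.

**Part 2: local attraction.** For a translation-invariant $s$ with zero diagonal, put

$$\lambda(s)=(Tf(\mathrm{Id}+s))[0,0],\qquad\Phi(s)=\operatorname{off}Tf(\mathrm{Id}+s)/\lambda(s).$$

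The map $\Phi$ is the NNGP recursion for correlations. Since $Tf(\mathrm{Id}+s)=T(\mathrm{Id}+g(s))$, we have, for small $s$,

$$\lambda(s)=1+O(\|s\|+1/m),\qquad\Phi(0)=O(1/m),\qquad\Phi'(s)=T_0+O(\|s\|+1/m).$$

Fix a ball around zero, of constant radius at most $1/4$, on which $\|\Phi'-T_0\|\le c_1$ and $\lambda(s)\ge1/2$. While an orbit stays in this ball, (8) gives $\|s_t\|\le A(e^{-ct}\|s_0\|+1/m)$. For large $m$, an orbit therefore never leaves the ball if $\|s_0\|$ is at most a small constant $c_2$.

Apply (8) to the difference between such an orbit and its shift, and to the difference between two such orbits. All of them converge exponentially to one fixed point $s_*$, and $\|s_*\|\le A/m$. Set $\rho_*=\mathrm{Id}+s_*$ and $\lambda=\lambda(s_*)$. As the limit of the orbit of $\mathrm{Id}$, the kernel $\rho_*$ is a correlation kernel.

**Part 3: summability.** Identify a translation-invariant kernel with its row at $0$. The fixed point equation reads

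$$(\lambda-\alpha^2T)\rho_*=T\big((1-\alpha^2)\mathrm{Id}+g(s_*)-\alpha^2s_*\big).$$

For large $m$, the ratio $\alpha^2/\lambda$ is bounded away from one. By (7), the Neumann series for $(\lambda-\alpha^2T)^{-1}$ is then bounded on $\ell^1$. Since $|g(z)-\alpha^2z|\le Az^2$, we get $|\rho_*|_1\le A(1+|\rho_*|_1/m)$, and so $|\rho_*|_1\le A$.

**Part 4: textures.** For translation-invariant $V$ we have $TV=V-u*u*V$. Hence $|TV|_2\le|V|_2$ and $\|TV-V\|\le m^{-1/2}|V|_2$. Choose $n$ so that the $n$-th iterate of $g$ maps $\vartheta$ below $c_2/2$.

For large $m$ and $t\le n$, induction gives $|\bar\rho_t|_2\le2^t|\bar\rho_0|_2$ and $\bar\rho_t=g^{\circ t}(\bar\rho_0)+O(m^{-1/2})$. Thus $\|\operatorname{off}\bar\rho_n\|\le c_2$, and Part 2 applies from time $n$. The variance is multiplied at each step by $\lambda(\operatorname{off}\bar\rho_t)$, which is at least $1/2$ and tends to $\lambda$ exponentially. This gives $k_*$ and the bound on $\bar h_t$. □

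### 1.6 Coordinates near the fixed point

For a correlation kernel $\rho$ and independent $\xi_j\sim\mathcal N(0,\rho)$, define the sampling error

$$\zeta^\rho=\frac1C\sum_{j=1}^C\phi(\xi_j)\otimes\phi(\xi_j)-f(\rho),$$

and put $\zeta^*=\zeta^{\rho_*}$. As long as the diagonal of $\hat K^{(t+1)}$ is positive, write

$$\hat K^{(t+1)}=k_*\lambda^te^{h_t^\oplus}(\rho_*+r_t),$$

where $h_t\in\mathbb R^\Lambda$ and $r_t$ has zero diagonal. Let $\zeta_t$ be the sampling error of the standardised channels of $Z^{(t+1)}$. We call $S_t=(h_t,r_t,\zeta_t)$ the *state*, identify $\zeta$ with $(0,0,\zeta)$, and put $\mathbf e=(1,0,0)$.

By (3) and the homogeneity of $\phi$, we have $S_{t+1}=\Psi(S_t)+\zeta_{t+1}$. Here $\Psi(h,r,\zeta)=(h',r',0)$ is defined by

$$\lambda e^{h'^\oplus}(\rho_*+r')=T\big[e^{h^\oplus}(f(\rho_*+r)+\zeta)\big].\tag{9}$$

Given the past, $\zeta_{t+1}$ has the law of $\zeta^{\rho_*+r_{t+1}}$.

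Note that $\Psi(0)=0$. Let $\mathcal L$ be the derivative of $\Psi$ at zero. Since $Th^\oplus=0$, the vector $\mathcal L(h,r,\zeta)=(h',r',0)$ is given by

$$\rho_*h'^\oplus+r'=\lambda^{-1}T\big[g(\rho_*)h^\oplus+g'(\rho_*)r+\zeta\big].\tag{10}$$

Put $\pi S=(\nabla h,r,\zeta)$ and $Y_t=\pi S_t$. In (9), write each difference $h[x+p]-h[x]$ as a sum of gradients along a fixed path. Then $h'[x]-h[x]$ and $r'[x,y]$ become smooth functions of boundedly many coordinates of $\pi S$, with uniformly bounded derivatives for $\|\pi S\|\le c$. On this set,

$$S_{t+1}=\mathcal LS_t+Q(Y_t)+\zeta_{t+1},\qquad Q(Y)=Q_2(Y,Y)+Q_3(Y,Y,Y)+O(\|Y\|^4).\tag{11}$$

Each coordinate of $Q_2$ and $Q_3$ is a symmetric form whose coefficients have $\ell^1$ norm at most $A$. All these maps commute with translations. We write $H_k=\pi\mathcal L^k$.

## 2 Proof of the main theorem

Throughout this section, $R$ is large enough in terms of $D,\phi,\vartheta$. The argument rests on three lemmas, which are proved in Sections 2.1–2.3.

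**Lemma 2.1.** For all $k\ge0$,

$$\|\mathcal L^k\|\le A,\qquad\|\nabla\mathcal L^k\|+\|H_k\|\le A\langle k\rangle^{-1/2},\qquad\|\nabla H_k\|\le A\langle k\rangle^{-1}.$$

There is a linear functional $\gamma_0$ such that $\|\mathcal L^kS-\gamma_0(S)\mathbf e\|\le Ae^{-ck}\|S\|$ for every translation-invariant state $S$. In particular, $\|H_k\Pi\|\le Ae^{-ck}$.

**Lemma 2.2.** Let $\rho=\rho_*+r$ be a correlation kernel, let $\zeta=\zeta^\rho$, and let $a,b,b'$ be kernels.

1. We have $\|a(\zeta)\|_{L^2}\le A\varepsilon|a|_1$. Moreover, for $q\ge\kappa$,
$$\|a(\zeta)\|_{L^q}\le Aq^2\big(\|a(\zeta)\|_{L^2}+\varepsilon^2|a|_1\big),\qquad|\mathbb E\,a(\zeta)b(\zeta)b'(\zeta)|\le A\varepsilon^4|a|_1|b|_1|b'|_1.$$
2. There is a trilinear form $\Xi$ with $|\Xi(a,b,r)|\le A|a|_1|b|_1\|r\|$ such that, for $\|r\|\le c$,
$$\mathbb E\,a(\zeta)b(\zeta)=\mathbb E\,a(\zeta^*)b(\zeta^*)+\varepsilon^2\,\Xi(a,b,r)+O\big(\varepsilon^2|a|_1|b|_1\|r\|^2\big).$$
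3. If $r$ is the second component of $\Psi(S)$ and $\|\pi S\|\le\theta\le c$, then
$$\|a(\zeta)\|_{L^2}\le A\varepsilon\big(|\nabla a|_1+|\Lambda|^{-1/2}|\Pi a|_1+\theta|a|_1\big).$$

**Remark 2.1.** Part 3 says that spatial averaging reduces the noise. Its last two terms produce the terms $L/(C|\Lambda|)$ and $L/C^2$ in the theorem.

**Lemma 2.3.** There is a number $\gamma$, depending only on $D,\phi,R,F$ and satisfying $|\gamma|\le A$, with the following property. Condition the network on its state at some layer, and relabel that state as $S_0$. Suppose that $\|S_0\|\le\delta$ and $\kappa^A(\delta+\varepsilon+\varepsilon^2\sqrt L)\le1$. Then, with probability at least $1-1/(2C)$,

$$\max_{t\le L}\|S_t-\gamma\varepsilon^2t\,\mathbf e\|\le\kappa^A\big(\delta+\varepsilon+\varepsilon\sqrt{L/|\Lambda|}+\varepsilon^2\sqrt L\big).$$

We can now state the main result.

**Theorem 2.1.** Let $D\ge2$, let $\phi$ be as in Section 1.2, and let $0\le\vartheta<1$. There is $R_0=R_0(D,\phi,\vartheta)$ such that, for each $R\ge R_0$, there are constants $A,c>0$ with the following property.

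Consider the network (2) with centred filters (6), with any $F\ge2R+1$, $C\ge1$ and $L\ge2$. Let the input be a $(\vartheta,\delta)$-texture, and put

$$\Delta=\frac1C+\frac L{C|\Lambda|}+\frac L{C^2},\qquad\kappa=\log(C|\Lambda|).$$

Then every output neuron satisfies

$$c\min\{1,\Delta\}\le\mathsf d\big(Z^{(L)}[i,x]\big)\le\kappa^A(\delta^2+\Delta).\tag{12}$$

If the right-hand side is at most one, then with probability at least $1-1/C$,

$$\big\|e^{-\gamma\ell/C}\hat K^{(\ell)}-K^{(\ell)}\big\|\le\sqrt{\kappa^A(\delta^2+\Delta)}\;K^{(\ell)}[0,0]\qquad\text{for all }\ell\le L,\tag{13}$$

where $\gamma$ is the number from Lemma 2.3.

**Remark 2.2.** For white noise with $C$ input channels, Example 1.1 gives $\delta^2\le A\kappa/C$, so (12) determines the distance up to a power of $\kappa$. For the upper bound to tend to zero, an input with polylogarithmically many channels is enough.

The bound (13) also controls joint laws, because $Z^{(L)}$ is conditionally Gaussian. Suppose that the upper bound in (12) tends to zero, and divide any fixed number of neurons by $(e^{\gamma L/C}K^{(L)}[0,0])^{1/2}$. Their Lévy–Prokhorov distance to the corresponding coordinates of the standardised NNGP then tends to zero.

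**Corollary 2.1 (Critical depth).** In the setting of Theorem 2.1, let $C\to\infty$ with $|\Lambda|=C^{b+o(1)}$, $L=C^{a+o(1)}$ and $\delta\le\kappa^{-A}$. If $a<1+\min\{b,1\}$, then $\mathsf d(Z^{(L)}[i,x])\to0$. If $a>1+\min\{b,1\}$, then this distance stays bounded away from zero, and the same is true for every other filter covariance on $\mathcal P$ and every input.

This follows directly from (12) and Proposition 1.1.

*Proof of the main theorem.* The lower bound is Proposition 1.1. The upper bound is trivial if it exceeds one, so we may assume $\kappa^A(\delta^2+\Delta)\le1$ with $A$ as large as needed.

**The first layers.** The states $\bar S_t=(\bar h_t,\bar\rho_t-\rho_*,0)$ satisfy $\bar S_{t+1}=\Psi(\bar S_t)$. By Lemma 1.2, there is $1\le t_0\le A\kappa$ with $\|\bar S_t\|\le\varepsilon$ for all $t\ge t_0$. We continue the network beyond layer $L$ where necessary.

By the same lemma, $\Psi$ has bounded first and second derivatives on a ball of constant radius around each $\bar S_t$, and $\|\Psi'(\bar S_t)-\mathcal L\|\le Ae^{-ct}$. Hence $U_t=S_t-\bar S_t$ satisfies

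$$U_{t+1}=\mathcal LU_t+\zeta_{t+1}+O\big((e^{-ct}+\|U_t\|)\|U_t\|\big)$$

while it is small. By Lemma 2.2(1), with probability at least $1-1/(2C)$ we have $\|\zeta_t\|\le\kappa^A\varepsilon$ at all times $t\le t_0$ at which the state is defined. On this event, and as long as $\|U_s\|\le\min\{c,1/t_0\}$ for $s<t$, Lemma 2.1 gives

$$\|U_t\|\le\kappa^A(\delta+\varepsilon)+A\sum_{s<t}(e^{-cs}+1/t_0)\|U_s\|.$$

Gronwall's inequality and induction yield $\|U_t\|\le\kappa^A(\delta+\varepsilon)$ for all $t\le t_0$.

**The remaining layers.** We now have $\|S_{t_0}\|\le\kappa^A(\delta+\varepsilon)$, so Lemma 2.3 applies from time $t_0$. Note that $|\gamma|\varepsilon^2t_0\le\kappa^A\varepsilon$. Therefore, with probability at least $1-1/C$,

$$\|S_t-\bar S_t-\gamma\varepsilon^2t\,\mathbf e\|\le\kappa^A\sqrt{\delta^2+\Delta}\qquad\text{for all }t\le L.$$

**Combining the estimates.** Exponentiating gives (13). The same bound places $\log\hat K^{(L)}[x,x]$ within $\kappa^A\sqrt{\delta^2+\Delta}$ of a constant. Lemma 1.1 then gives the upper bound in (12). □

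### 2.1 Proof of lemma 2.1

In Parts 1 and 2, the constants do not depend on $R$.

**Part 1: a scalar recursion.** Put $v=(r,\zeta)$ and write $\mathcal L$ in blocks:

$$h'=\mathcal L_{11}h+\mathcal L_{12}v,\qquad v'=\mathcal L_{21}h+\mathcal L_{22}v.$$

We have $g(\rho_*)=\mathrm{Id}+O(1/m)$, and $\operatorname{off}T$ has norm at most $1/m$ on diagonal kernels. Thus (10) gives

$$\|\mathcal L_{11}h-u*h\|+\|\mathcal L_{21}h\|\le\frac Am\|h\|,\qquad\|\mathcal L_{12}\|\le A.$$

It also gives $\mathcal L_{22}(r,\zeta)=(T_0r+O(\|r\|/m+\|\zeta\|),0)$. By (8), $\|\mathcal L_{22}^k\|\le Ae^{-ck}$. Homogeneity gives $\mathcal L\mathbf e=\mathbf e$, that is, $\mathcal L_{11}1=1$ and $\mathcal L_{21}1=0$.

Let $E_1$ be the convolution kernel of $h\mapsto\mathcal L_{11}h-u*h$. For $j\ge2$, let $E_j$ be that of $\mathcal L_{12}\mathcal L_{22}^{j-2}\mathcal L_{21}$. Each $E_j$ has zero sum, is supported within maximum-norm distance $jR$ of the origin, and satisfies $|E_j|_1\le Am^{-1}e^{-cj}$. It is also even, because $\Sigma$ and $\rho_*$ are invariant under reflection.

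We lift $E_j$ to $\mathbb Z^D$ with the same properties, by choosing shortest representatives and symmetrising. On $\mathbb Z^D$, let $G_0$ be the unit mass at zero and put

$$G_k=u*G_{k-1}+\sum_{j=1}^kE_j*G_{k-j}.$$

Write $(h_k,v_k)=\mathcal L^k(h_0,v_0)$. Eliminating $v$ from the recursion gives

$$v_k=\mathcal L_{22}^kv_0+\sum_{j<k}\mathcal L_{22}^{k-1-j}\mathcal L_{21}h_j,\qquad h_k=G_k*h_0+\sum_{j=1}^kG_{k-j}*\mathcal L_{12}\mathcal L_{22}^{j-1}v_0.\tag{14}$$

**Part 2: the Fourier transform of $G_k$.** We evaluate transforms at $\omega+\mathrm i\omega'$, where $\omega\in[-\pi,\pi]^D$ and $R|\omega'|$ is at most a small constant. Put $\mu=\min\{1,R^2|\omega|^2\}$ and $\nu=R^2|\omega'|^2$.

The function $\hat u$ is a product of normalised Dirichlet kernels, so $|\hat u(\omega)|\le1-c\mu$. Expanding $\cos((\omega+\mathrm i\omega')\cdot p)$ gives constants $c_3,A_3>0$ with

$$|\hat u(\omega+\mathrm i\omega')|\le1-c\mu+A\nu+A\sqrt{\mu\nu}\le e^{-2c_3\mu+A_3\nu}.$$

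We may take $c_3$ as small as we wish. Set $\varrho=e^{c_3\mu-(A_3+c_3)\nu}$, so that $1-\varrho|\hat u|\ge c(\mu+\nu)$.

Since $E_j$ is even and has zero sum,

$$|\hat E_j|\le A|E_j|_1\,j^2(\mu+\nu)\,e^{AjR|\omega'|}.$$

Let $E(z)=\sum_jz^j\hat E_j$. For $|z|\le\varrho$ and large $m$, it follows that

$$|E(z)|\le\frac Am(\mu+\nu)\le\tfrac12(1-\varrho|\hat u|).$$

Suppose that $\mu+\nu>0$. The generating function $\sum_k\hat G_kz^k=(1-z\hat u-E(z))^{-1}$ is then analytic on the disc $|z|\le\varrho$. It differs from $(1-z\hat u)^{-1}$ by at most $(1-\varrho|\hat u|)/|1-z\hat u|^2$, and the mean of this bound over the circle $|z|=\varrho$ is at most one. Cauchy's formula yields

$$|\hat G_k(\omega+\mathrm i\omega')|\le|\hat u|^k+\varrho^{-k}\le2e^{-c_3k\mu+Ak\nu}.$$

The case $\mu+\nu=0$ follows by continuity.

**Part 3: conclusion.** Now fix $R$. In the Fourier inversion formula, shift the contour by a vector $\omega'$ of length $c/\sqrt k$ in the direction of $x$. Each difference contributes a factor $O(|\omega|+|\omega'|)$. For $n=0,1,2$ and $k\ge1$, we obtain

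$$|\nabla^nG_k[x]|\le Ak^{-(D+n)/2}e^{-c|x|/\sqrt k},\qquad\text{and hence}\qquad|\nabla^nG_k|_1\le A\langle k\rangle^{-n/2}.$$

For an initial state of norm one, (14) gives $\|\nabla^nh_k\|\le A\langle k\rangle^{-n/2}$. Since $r'$ depends on $h$ only through $\nabla h$, we have $\|\mathcal L_{21}h\|\le A\|\nabla h\|$. All blocks commute with translations, so (14) also gives $\|\nabla^nv_k\|\le A\langle k\rangle^{-(n+1)/2}$ for $n=0,1$. These are the stated operator bounds.

If the initial state is translation-invariant, then each $h_j$ is constant. In that case $v_k=\mathcal L_{22}^kv_0$ and $h_{k+1}-h_k=\mathcal L_{12}v_k$ decay exponentially. This proves the last claim. □

### 2.2 Proof of lemma 2.2

**Part 1.** The variable $a(\zeta)$ is the mean of $C$ independent centred variables, each with $L^q$ norm at most $Aq|a|_1$. The second and third moment bounds follow by expansion. The $L^q$ bound follows from (5), because $C^{1/q}\le e$.

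**Part 2.** For $\xi\sim\mathcal N(0,\rho)$, consider

$$\operatorname{Cov}\big(\phi(\xi[x])\phi(\xi[x']),\ \phi(\xi[y])\phi(\xi[y'])\big).\tag{15}$$

This depends on the correlations between at most four distinct pixels. If these are at most $1/4$ in absolute value, the correlation matrix has eigenvalues at least $1/4$. Differentiating the Gaussian density then shows that (15) is smooth, with bounded derivatives. The claim follows from Taylor's formula and bilinearity.

**Part 3.** The claimed bound is additive over the diagonals $\{(x,x+z):x\in\Lambda\}$. By Minkowski's inequality, we may therefore assume that $a(\zeta)=\sum_xw[x]\zeta[x,x+z]$ for one fixed $z$. Then

$$\mathbb E\,a(\zeta)^2=\varepsilon^2\sum_{x,y}w[x]w[y]J[x,y],$$

where $J[x,y]$ is (15) with $x'=x+z$ and $y'=y+z$.

Call a kernel *local* if its absolute row and column sums are at most $A$. By Lemma 1.2, any kernel dominated by boundedly many shifts of $|\rho_*|$ is local. The quadratic form of a local kernel is at most $A|w|_2^2$.

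If the two pairs of pixels are disjoint, then $J[x,y]$ vanishes when the correlations between the pairs vanish. Expand to first order in these correlations, substitute $\rho=\rho_*+r$, and evaluate the coefficients at $\rho_*$. Since $\|r\|\le A\theta$, we get

$$J[x,y]=\sum_{z_1,z_2\in\{0,z\}}b_{z_1,z_2}\,r[x+z_1,y+z_2]+\text{local}+O(\theta^2).\tag{16}$$

The coefficients $b_{z_1,z_2}$ are bounded and do not depend on $x,y$. Intersecting pairs contribute only to the local term.

Write $S=(h,r^\circ,\zeta^\circ)$. Up to $O(\theta^2)$, the entry $r[x,y]$ is given by (10). Subtract from that equation the identity $\rho_*=\lambda^{-1}Tg(\rho_*)$, evaluated at $(x,y)$ and multiplied by $h^\oplus[x,y]$. Then $h$ and $h'$ enter only through differences of size $O(\theta)$. Since $|g(s)|+|g'(s)-\alpha^2|\le A|s|$, we obtain

$$r=\lambda^{-1}TV+\text{local}+O(\theta^2),\qquad V=\alpha^2r^\circ+\zeta^\circ,\quad\|V\|\le2\theta.\tag{17}$$

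The rows and columns of $\Sigma$ sum to zero. Hence

$$\sum_{x,y}w[x]w[y](TV)[x+z_1,y+z_2]=\sum_{x,y,p,p'}V[x+z_1,y+z_2]\,\Sigma[p,p']\,(w[x-p]-w[x])(w[y-p']-w[y]),$$

which is at most $A\theta|\nabla w|_1^2$ in absolute value. Together with (16) and (17), this gives

$$\mathbb E\,a(\zeta)^2\le A\varepsilon^2\big(|w|_2^2+|\nabla w|_1^2+\theta^2|w|_1^2\big).$$

Since $|\Pi a|_1=|\sum_xw[x]|$, inequality (1) completes the proof. □

### 2.3 Proof of lemma 2.3

With a large exponent in the hypothesis, $\kappa$ is large, $\kappa^4\varepsilon$ is small and $L\le C^2$. In particular, $\prec$ absorbs factors of $\log L$. Let $\eta$ satisfy

$$10\varepsilon+\varepsilon^2\sqrt{L+1}\le\eta\le c.$$

We choose it in Part 5, and no constant before that depends on it. Put

$$\sigma_t=\eta\langle t\rangle^{-1/2},\qquad\theta_t=\kappa^4\varepsilon+\sigma_t,$$

and note that $\sigma_t\ge\varepsilon^2$ for $t\le L$. We write $\mathbb E_s$ for conditional expectation given the history up to time $s$, with $\mathbb E_s=\mathbb E_0$ for $s<0$. We will use the elementary bound

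$$\sum_{j=1}^t\langle t-j\rangle^{-b}j^{-1}\le A\kappa\langle t\rangle^{-b},\qquad b\in\{\tfrac12,1\}.\tag{18}$$

**Part 1: the stopped process.** For $s\le t\le L$, define

$$M_{t,s}=\sum_{j=1}^sH_{t-j}\zeta_j,\qquad N_{t,s}=H_tS_0+\sum_{j=1}^sH_{t-j}Q(Y_{j-1}),$$

and abbreviate $M_t=M_{t,t}$ and $N_t=N_{t,t}$. The variable $N_{t,s}$ is known at time $s-1$.

Let $\tau$ be the first time $s$ at which $\|M_s\|>\kappa^4\varepsilon$, or $\|N_{t,s}\|>\sigma_t$ for some $t\in[s,L]$. By (11), for $s<\tau$ we have $Y_s=M_s+N_s$ and $\|Y_s\|\le\theta_s$.

For $j>\tau$, we replace $\zeta_j$ by an independent copy of $\zeta^*$, and we replace $r_j$ and $Q(Y_{j-1})$ by zero. Then $\|r_j\|\le A\theta_{j-1}$ at all times, and Lemma 2.2(3) always applies conditionally to $\zeta_j$ with $\theta=\theta_{j-1}$.

The $\ell^1$ norm of a row of an operator is at most its operator norm, and $H_k$ commutes with translations. By Lemmas 2.1 and 2.2, each coordinate of $H_k\zeta_j$ therefore has $L^q$ norm at most

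$$Aq^2\varepsilon\big(\langle k\rangle^{-1}+\theta_{j-1}\langle k\rangle^{-1/2}\big).\tag{19}$$

By (4), each coordinate of $M_s$ has $L^q$ norm at most $Aq^3\kappa^{1/2}\varepsilon$. Taking $q=20\kappa$ gives

$$\mathbb P\Big(\max_{s\le L}\|M_s\|>\kappa^4\varepsilon\Big)\le e^{-10\kappa}.\tag{20}$$

From (4), (18) and (19), we also get

$$M_{t,s}\prec\varepsilon\langle t-s\rangle^{-1/2}+\sigma_t.\tag{21}$$

Finally, define

$$d_k=\mathbb E\,Q_2(H_k\zeta^*,H_k\zeta^*),\qquad d=\sum_{k\ge0}d_k.$$

These states are translation-invariant. Lemma 2.2(3) with $\theta=0$ gives $\|d_k\|\le A\varepsilon^2\langle k\rangle^{-2}$. The state $\varepsilon^{-2}d$ does not depend on $C$, and we set $\gamma=\gamma_0(\varepsilon^{-2}d)$.

**Part 2: expansion of the nonlinear term.** We claim that for each $t\le L$ there is a variable $B_t$, known at time $t$, such that

$$\big(Q(Y_t)-d-B_t\big)\mathbf 1_{\{t<\tau\}}\prec\sigma_t^2,\tag{22}$$

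$$\mathbb E_{t-k}B_t\prec\varepsilon^2\langle k\rangle^{-1/2}+\sigma_t^2\qquad\text{for all }k\ge0.\tag{23}$$

If $\sigma_t>\varepsilon$, take $B_t=0$. Otherwise put $\sigma=\sigma_t$, $n=\lceil\varepsilon^2/\sigma^2\rceil$ and $s_0=t-2n$. Then $n\le\langle t\rangle/50$, so $\sigma_s\le2\sigma$ for $s\ge s_0-1$. Moreover,

$$\varepsilon^2\le\sigma\le3\varepsilon\langle k\rangle^{-1/2}\qquad\text{for }k\le2n.\tag{24}$$

For $s_0\le s\le t'\le t$, the estimates of Part 1 now read

$$M_{t',s}\prec\varepsilon\langle t'-s\rangle^{-1/2},\qquad H_{t'-s}\zeta_s\prec\varepsilon\langle t'-s\rangle^{-1},\qquad r_s\prec\varepsilon.\tag{25}$$

In particular, $M_{t',s}\prec\sigma$ when $t'-s\ge n$.

In Parts 2 and 3, sums over $j$ run over $t-n<j\le t$. On $\{t<\tau\}$ we have $\|N_t\|\le\sigma$, so (11) and (24) give

$$Q(Y_t)=Q_2(M_t,M_t)+2Q_2(M_t,N_t)+Q_3(M_t,M_t,M_t)+O_\prec(\sigma^2).$$

*First term.* We telescope $Q_2(M_{t,s},M_{t,s})$ from $s=t-n$, where it is $O_\prec(\sigma^2)$. The increment at time $j$ is

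$$2Q_2(M_{t,j-1},H_{t-j}\zeta_j)+Q_2(H_{t-j}\zeta_j,H_{t-j}\zeta_j).$$

Let $w_j$ be this increment minus its conditional mean. By (25), $w_j\prec\varepsilon^2\langle t-j\rangle^{-3/2}$. By Lemma 2.2(2), the conditional mean equals

$$d_{t-j}+\varepsilon^2\,\Xi_{t-j}(r_j)+O_\prec\big(\varepsilon^4\langle t-j\rangle^{-1}\big),$$

where $\Xi_k$ is a deterministic linear map with $\|\Xi_k\|\le A\langle k\rangle^{-1}$.

On $\{t<\tau\}$, the kernel $r_j$ is within $2\sigma$ of the $r$-component $M_j^r$ of $M_j$. Also, $\sum_{k\ge n}\|d_k\|\le A\sigma^2$. Hence $Q_2(M_t,M_t)=d+B^1+O_\prec(\sigma^2)$ on this event, where

$$B^1=\sum_jw_j+\varepsilon^2\sum_j\Xi_{t-j}(M^r_j).$$

*Second term.* Summation by parts gives

$$Q_2(M_t,N_t)=Q_2(M_{t,t-n},N_{t,t-n})+\sum_jQ_2(H_{t-j}\zeta_j,N_{t,j})+\sum_jQ_2\big(M_{t,j-1},H_{t-j}Q(Y_{j-1})\big).$$

On $\{t<\tau\}$, the boundary term is $O_\prec(\sigma^2)$, and $Q(Y_{j-1})=Q_2(M_{j-1},M_{j-1})+O_\prec(\varepsilon\sigma)$. Substituting this in the last sum costs $\sum_j\varepsilon^2\sigma\langle t-j\rangle^{-1}\prec\sigma^2$.

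Thus (22) holds with $B_t=B^1+B^2+B^3+B^4$, where

$$B^2=2\sum_jQ_2(H_{t-j}\zeta_j,N_{t,j})\mathbf 1_{\{\|N_{t,j}\|\le\sigma\}},\qquad B^3=Q_3(M_t,M_t,M_t),$$

$$B^4=2\sum_jQ_2\big(M_{t,j-1},H_{t-j}Q_2(M_{j-1},M_{j-1})\big).$$

These formulas define $B_t$ on the whole probability space.

**Part 3: proof of (23).** First let $k\le2n$. Then

$$\mathbb E_{t-k}\sum_jw_j=\sum_{j\le t-k}w_j\prec\varepsilon^2\langle k\rangle^{-1/2}.$$

By (25), all other terms of $B_t$ are $O_\prec(\varepsilon^3+\varepsilon\sigma)$. By (24), this is $O_\prec(\varepsilon^2\langle k\rangle^{-1/2})$.

For $k>2n$, it is enough to show that $\mathbb E_{s_0}B_t\prec\sigma^2$. The sum $\sum_jw_j$ and the term $B^2$ consist of martingale differences after time $s_0$, so they contribute zero. The rest of $B^1$ contributes $\varepsilon^2\sum_j\Xi_{t-j}(M^r_{j,s_0})\prec\varepsilon^2\sigma\le\sigma^2$. It remains to treat the cubic terms $B^3$ and $B^4$.

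Fix $t'=t-k$ with $0\le k\le n$. Let $U_s$ be a coordinate of $M_{t,s}$, and let $V_s,V_s'$ be coordinates of $M_{t',s}$. These are martingales in $s$, and all three are $O_\prec(\sigma)$ at time $s_0$. Write $\partial U_s=U_s-U_{s-1}$. The conditional mean of the increment of $U_sV_sV'_s$ is

$$U_{s-1}\mathbb E_{s-1}[\partial V_s\partial V'_s]+V_{s-1}\mathbb E_{s-1}[\partial U_s\partial V'_s]+V'_{s-1}\mathbb E_{s-1}[\partial U_s\partial V_s]+\mathbb E_{s-1}[\partial U_s\partial V_s\partial V'_s].$$

Put $i=t'-s$. Drop the last term, and replace each conditional covariance by the deterministic value $\operatorname{Cov}_*$ that it takes when $\zeta_s$ has the law of $\zeta^*$. By Lemma 2.2(1), Lemma 2.2(2) and (25), each of these four changes costs

$$O_\prec\big(\varepsilon^4\langle k+i\rangle^{-1/2}\langle i\rangle^{-1}\big).$$

Summed over $s$, this is $O_\prec(\sigma^2\langle k\rangle^{-1/2})$.

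After the replacement, $\mathbb E_{s_0}$ turns $U_{s-1},V_{s-1},V'_{s-1}$ into their values at time $s_0$. By the Cauchy–Schwarz inequality and Lemma 2.2(3),

$$|\operatorname{Cov}_*(\partial U_s,\partial V'_s)|+|\operatorname{Cov}_*(\partial U_s,\partial V_s)|\le A\varepsilon^2\langle k+i\rangle^{-1}\langle i\rangle^{-1}.$$

The terms containing these two covariances therefore sum to $O_\prec(\sigma\varepsilon^2\langle k\rangle^{-1})$. The initial product is $O_\prec(\sigma^3)$. Using (24), we conclude that

$$\mathbb E_{s_0}[U_{t'}V_{t'}V'_{t'}]=U_{s_0}\sum_{s=s_0+1}^{t'}\operatorname{Cov}_*(\partial V_s,\partial V'_s)+O_\prec\big(\sigma^2\langle k\rangle^{-1/2}\big).\tag{26}$$

The sum of covariances in (26) is $O(\varepsilon^2)$. Taking $k=0$ gives $\mathbb E_{s_0}B^3\prec\sigma^2$.

For the $j$-th summand of $B^4$, take $t'=j-1$. Each of its coordinates is a linear combination of products $U_{t'}V_{t'}V'_{t'}$, with coefficients of $\ell^1$ norm at most $A\langle k\rangle^{-1/2}$. The errors from (26) thus add up to $\sum_k\sigma^2\langle k\rangle^{-1}\prec\sigma^2$. The main terms add up to

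$$2\sum_jQ_2\Big(M_{t,s_0},\ H_{t-j}\sum_{i<j-1-s_0}d_i\Big).$$

The inner sum is translation-invariant and of size $O(\varepsilon^2)$. By Lemma 2.1, $H_{t-j}$ shrinks it by a factor $Ae^{-c(t-j)}$. The whole expression is therefore $O_\prec(\sigma\varepsilon^2)$, which proves (23).

**Part 4: summation over the layers.** Put $\tilde B_t=B_t+(Q(Y_t)-d-B_t)\mathbf 1_{\{t<\tau\}}$, so that $Q(Y_t)=d+\tilde B_t$ for $t<\tau$. We show that all deterministic linear functionals $a_t$ satisfy

$$\sum_{t\le L}a_t(\tilde B_t)\prec\varepsilon^2\Big(\sum_t|a_t|_1^2\Big)^{1/2}+\sum_t|a_t|_1\sigma_t^2.\tag{27}$$

By (22), it is enough to treat $B_t$. Choose $I\le A\kappa$ with $2^I\ge C^2$, and write

$$B_t=(B_t-\mathbb E_{t-1}B_t)+\sum_{i=1}^I\big(\mathbb E_{t-2^{i-1}}B_t-\mathbb E_{t-2^i}B_t\big)+\mathbb E_{t-2^I}B_t.$$

The last term is $O_\prec(\sigma_t^2)$ by (23). Count the first bracket as $i=0$. The $i$-th bracket is $O_\prec(\varepsilon^22^{-i/2}+\sigma_t^2)$, and it forms a martingale difference sequence along each residue class of $t$ modulo $2^i$.

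Apply (4) in each class and the Cauchy–Schwarz inequality over the $2^i$ classes. This bounds the contribution of each $i$ by the right-hand side of (27). Summing over $i$ proves (27).

**Part 5: the process is not stopped.** For $s\le\tau$ and $s\le t\le L$,

$$N_{t,s}=H_tS_0+\sum_{j=1}^sH_{t-j}(d+\tilde B_{j-1}).$$

The right-hand side is defined for all $s\le t$. By Lemma 2.1, (18) and (27), it is

$$O_\prec\big(\delta\langle t\rangle^{-1/2}+\varepsilon^2+\eta^2\langle t\rangle^{-1/2}\big).$$

Hence there is a large constant $A_1$, independent of $\eta$, such that outside an event of probability $e^{-10\kappa}$ its norm is at most

$$\kappa^{A_1}\big(\delta+\varepsilon^2\sqrt L+\eta^2\big)\langle t\rangle^{-1/2}\qquad\text{for all }s\le t\le L.$$

Choose $\eta=2\kappa^{A_1}(\delta+\varepsilon+\varepsilon^2\sqrt L)$. By the hypothesis of the lemma, this choice is admissible and $2\kappa^{A_1}\eta\le1$. The last bound is then at most $\sigma_t$. Together with (20), this rules out both conditions in the definition of $\tau$. Thus $\mathbb P(\tau\le L)\le2e^{-10\kappa}$.

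**Conclusion.** On $\{\tau>L\}$, iterating (11) gives

$$S_t=\mathcal L^tS_0+\sum_{j=1}^t\mathcal L^{t-j}\big(d+\zeta_j+\tilde B_{j-1}\big).$$

By Lemma 2.1, the first term is $O(\delta)$, and the terms containing $d$ sum to $\gamma\varepsilon^2t\,\mathbf e+O(\varepsilon^2)$. By (27), the terms containing $\tilde B$ sum to $O_\prec(\varepsilon^2\sqrt L+\eta^2)$. Finally, Lemmas 2.1 and 2.2 give

$$\mathcal L^k\zeta_j\prec\varepsilon\big(\langle k\rangle^{-1/2}+|\Lambda|^{-1/2}+\theta_{j-1}\big).$$

By (4), these terms sum to $O_\prec(\varepsilon+\varepsilon\sqrt{L/|\Lambda|}+\varepsilon^2\sqrt L)$. Taking the maximum over $t\le L$ and applying Markov's inequality proves the lemma. □

## Conclusion

We determined, up to logarithmic factors, the largest depth at which a filter covariance on a large fixed patch can keep the network (2) Gaussian. No covariance goes beyond depth of order $\min\{C^2,C|\Lambda|\}$. On texture inputs in at least two spatial dimensions, centred filters nearly reach this depth. They differ from independent filters only by the removal of one direction.

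The result has the following limitations.

1. The radius $R_0$ is not explicit, and $3\times3$ filters are not covered. The size of the patch is needed only to establish properties of the deterministic fixed point and its linearisation.
2. The upper bound concerns texture inputs. Natural images would require a global analysis of the kernel recursion.
3. Inequality (1) fails in one spatial dimension, so the upper bound does not cover sequences.
4. The bounds in (12) differ by a power of a logarithm. We have not computed $\gamma$ or identified a limit law when $L$ is proportional to $C^2$.
5. The theorem concerns the forward pass at initialisation on one input. It makes no claim about gradients or training.

## References

Agazzi, A., E. Mosig García, and D. Trevisan (2026). "Quantitative Gaussian-process limits of tensor programs". arXiv:2607.06290.

Aitchison, L. (2020). "Why bigger is not always better: on finite and infinite neural networks". In: *International Conference on Machine Learning*.

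Alesma, K.-J. (2026). *Quantitative convergence of convolutional neural networks with correlated weights*. Master's thesis, University of Tartu.

Basteri, A. and D. Trevisan (2024). "Quantitative Gaussian approximation of randomly initialized deep neural networks". In: *Machine Learning* 113, pp. 6373–6393.

Bollobás, B. and I. Leader (1991). "Edge-isoperimetric inequalities in the grid". In: *Combinatorica* 11, pp. 299–314.

Brock, A., S. De, and S. L. Smith (2021). "Characterizing signal propagation to close the performance gap in unnormalized ResNets". arXiv:2101.08692.

Burkholder, D. L. (1988). "Sharp inequalities for martingales and stochastic integrals". In: *Astérisque* 157–158, pp. 75–94.

Cho, Y. and L. K. Saul (2009). "Kernel methods for deep learning". In: *Advances in Neural Information Processing Systems* 22.

Da Prato, G. and A. Debussche (2003). "Strong solutions to the stochastic quantization equations". In: *Annals of Probability* 31, pp. 1900–1916.

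Favaro, S., B. Hanin, D. Marinucci, I. Nourdin, and G. Peccati (2025). "Quantitative CLTs in deep neural networks". In: *Probability Theory and Related Fields* 191, pp. 933–977.

Garriga-Alonso, A. and M. van der Wilk (2021). "Correlated weights in infinite limits of deep convolutional neural networks". In: *Uncertainty in Artificial Intelligence*, pp. 1998–2007.

Hanin, B. (2022). "Random fully connected neural networks as perturbatively solvable hierarchies". arXiv:2204.01058.

Hanin, B. and M. Nica (2020). "Products of many large random matrices and gradients in deep neural networks". In: *Communications in Mathematical Physics* 376, pp. 287–322.

Hanin, B. and D. Rolnick (2018). "How to start training: the effect of initialization and architecture". In: *Advances in Neural Information Processing Systems* 31.

Johnson, W. B., G. Schechtman, and J. Zinn (1985). "Best constants in moment inequalities for linear combinations of independent and exchangeable random variables". In: *Annals of Probability* 13, pp. 234–253.

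McLeish, D. L. (1975). "A maximal inequality and dependent strong laws". In: *Annals of Probability* 3, pp. 829–839.

Nachum, I., J. Hązła, M. Gastpar, and A. Khina (2022). "A Johnson–Lindenstrauss framework for randomly initialized CNNs". In: *International Conference on Learning Representations*.

Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.

Novak, R. et al. (2019). "Bayesian deep convolutional networks with many channels are Gaussian processes". In: *International Conference on Learning Representations*.

Singh, D. and G. J. Sreejith (2021). "Initializing ReLU networks in an expressive subspace of weights". arXiv:2103.12499.

Trevisan, D. (2023). "Wide deep neural networks with Gaussian weights are very close to Gaussian processes". arXiv:2312.11737.

Xiao, L., Y. Bahri, J. Sohl-Dickstein, S. S. Schoenholz, and J. Pennington (2018). "Dynamical isometry and a mean field theory of CNNs". arXiv:1806.05393.
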